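# Non-Asymptotic Bandwidth Bounds for Nonlinear Minimax Estimation in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear min-max estimator of Roll, Nazin and Ljung gives zero weight to observations outside a band. We ask what such observations are worth when all estimators, linear or not, are allowed. The setting is a finite design, independent Gaussian noise, squared error at one point, and a bound on the $m$th derivative.

Deleting an observation strictly increases the minimax risk whenever the global least-squares polynomial fit gives it nonzero weight and the remaining points still determine that fit. The loss is nevertheless very small. For a scalar regressor and a design that is dense at scale $h$ within distance $r$, all data further away lower the risk by at most a stretched exponential in $r/h$. For a Lipschitz derivative and a sufficiently large equidistant design, the radius needed for a relative loss $\epsilon$ lies between constant multiples of $h\log^{1/3}(1/\epsilon)$ and $h\log^{13/5}(1/\epsilon)$. For dense designs in higher dimensions, we prove stretched exponential decay for $m=1$, superpolynomial decay for $m=2$, and a power bound for $m\ge3$.

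## 1 Introduction: Local Models and Distant Data

Kernel smoothers and local polynomial fits [1] estimate a function at a point from nearby observations and discard the rest. Roll, Nazin and Ljung [2] showed that, for a natural criterion, nothing is lost in this way. They minimize a finite-sample bound on the worst-case mean square error (MSE) of a linear estimate. All observations are available to the optimization, but the optimal weights vanish outside a band.

That conclusion concerns linear estimators, and nonlinear estimators can have a smaller worst-case error. A justification of local modelling itself therefore requires an answer to a different question:

- How large a neighborhood is needed to match the best of *all* estimators?

The difficulty is that the minimax estimator, its risk and the least favorable prior are unknown. We bound the difference between the local and the global minimax risk without computing either. For Gaussian noise, the results are as follows.

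1. The exact bandwidth property is lost. Under a simple algebraic condition on the design, each observation strictly lowers the minimax risk, however distant it is.
2. For a scalar regressor and a locally dense design, enlarging the classical bandwidth by a power of $\log(1/\epsilon)$ makes the loss smaller than $\epsilon$, in the natural units of the risk. The discarded data may be arbitrarily numerous and accurate. On regular designs, some power of $\log(1/\epsilon)$ is also necessary.
3. For Lipschitz functions and for functions with a Lipschitz gradient, the loss on locally dense designs decays faster than every power of the radius, in every dimension.

The exponents in our upper and lower bounds do not match.

Section 2 states the problem and reviews earlier work. Section 3 develops the method, and Section 4 contains the main theorems. They are applied to an equidistant design in Section 5. Section 6 treats extensions, including higher dimensions, and Section 7 concludes.

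## 2 Linear Estimators and the Unrestricted Minimax Risk

We wish to estimate $\theta=f(0)$ from

$$y_k=f(x_k)+e_k,\qquad k=1,\dots,N \tag{1}$$

The points $x_k\in\mathbf R^d$ are fixed. The $e_k\sim N(0,\sigma_k^2)$ are independent, with known $\sigma_k>0$. For an integer $m\ge1$, the function belongs to

$$\mathcal F=\{f\in C^{m-1}(\mathbf R^d):\ \|D^{m-1}f(x)-D^{m-1}f(x')\|\le L|x-x'|\}$$

where $\|\cdot\|$ is the Euclidean operator norm. Equivalently, $D^{m-1}f$ is locally Lipschitz and $\|D^mf\|\le L$ almost everywhere. The class studied in [2] has $d=1$ and $m=2$. We write $\mathcal P$ for the polynomials of degree less than $m$.

Let $B_r$ be the closed ball of radius $r$ around the origin, and define

$$V(r)=\inf_T\sup_{f\in\mathcal F}E_f(T-\theta)^2 \tag{2}$$

where $T$ ranges over all measurable functions of the observations in $B_r$. Then $V=V(\infty)$ is the minimax risk with all the data, and $V(r)-V$ is the cost of being local.

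The design is described by the measure $\mu=\sum_k\sigma_k^{-2}\delta_{x_k}$. We call it *$h$-dense in $B_r$* if

$$\mu(B)\ge (Lh^m)^{-2}\quad\text{for every open ball } B\subset B_r \text{ of radius } h \tag{3}$$

Thus the weighted mean of the observations in any such ball has standard deviation at most $Lh^m$. This is the usual balance of bias and variance, and $h$ plays the role of the classical bandwidth.

For linear estimators much is known. Sacks and Ylvisaker [3] found the optimal weights when only the Taylor remainder at the point of interest is bounded. The quadratic program (QP) of [2] minimizes the same criterion. For $\mathcal F$ itself, in the white noise model on the line, the linear minimax kernel has compact support [4, 5]. For $m=2$ this also holds at a boundary point [6].

Less is known about (2). Sacks and Strawderman [7] showed that linear minimax estimates can be improved by nonlinear ones. Donoho [8] showed that the two minimax risks differ by a factor of at most $1.25$. In the white noise model on the line, this gives $V(r)\le1.25\,V$ once $r$ is a fixed multiple of $h$, but the bound does not improve as $r$ grows. Localization also underlies the renormalization arguments of [9], which concern rates of convergence.

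One might expect the loss to follow a power law. Distant data confine $\theta$ to an interval of length of order $Lr^m$, and confining a normal mean to an interval lowers its minimax risk by the inverse square of the length, up to a constant [10]. Theorem 4.1 shows that the loss is far smaller. We know of no earlier bound of that kind for (2).

We need two standard facts from decision theory: the minimax theorem and the Hunt–Stein theorem.

**Lemma 2.1** *Consider any finite design whose minimax risk $V$ is finite.*

*(i) $V$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal F$.*

*(ii) There is a minimax estimator $T$ such that, for each $P\in\mathcal P$,*
$$T\big(y+(P(x_k))_k\big)=T(y)+P(0)\quad\text{for almost every } y$$

*Proof:* Work in $L^2$ of the law of the data under $f=0$. The sets $\mathcal T_f(v)=\{T:E_f(T-f(0))^2\le v\}$ are convex, and closed by Fatou's lemma. The set $\mathcal T_0(v)$ is weakly compact. If $v<V$, some finite collection of these sets, including $\mathcal T_0(v)$, therefore has empty intersection. For a finite family of functions, the minimax risk equals the largest Bayes risk. This proves (i).

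The same compactness shows that $\bigcap_f\mathcal T_f(V)$ is nonempty. On this set the weak topology coincides with the topology of distributions. Hence the commuting affine maps $T\mapsto T(\cdot+(P(x_k))_k)-P(0)$, which preserve the set, are continuous on it. The Markov–Kakutani theorem gives a common fixed point. $\square$

## 3 A Bayesian Comparison Approach

Suppose that we are given an extra, very noisy copy of the data in an annulus. We show that this copy can replace all data outside the annulus. If a Bayes risk exceeds $V$ without the copy, the copy must therefore remove almost all of the excess. We also show that a faint copy can help only if the annulus itself has already helped more. The excess then decreases geometrically from one annulus to the next. This last step is modelled on the hole-filling argument for elliptic systems [11].

By rescaling $x$ and $y$, we take $L=h=1$ in this section, and we assume that the design is $1$-dense in $B_r$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $d$.

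### 3.1 Cell averages

For $\ell\ge2$, call the cubes $\ell(j+[0,1)^d)$, $j\in\mathbf Z^d$, *cells*. A cell $Q\subset B_r$ contains $\lfloor\ell/2\rfloor^d$ disjoint open unit balls, so

$$\mu(Q)\ge(\ell/4)^d \tag{4}$$

Let $\bar f_Q$ and $\bar y_Q$ be the $\mu$-averages of $f$ and of the observations over $Q$. The variance of $\bar y_Q$ is $1/\mu(Q)$.

**Lemma 3.1** *There is a constant $K=K(m,d)\ge1$ with the following property. Suppose that the open ball of radius $K\ell$ around $x$ lies in $B_r$. For each partial derivative $\partial$ of order $j<m$, there are coefficients $c_Q$, indexed by the cells in that ball, such that*

$$\sum_Q|c_Q|\le C\ell^{-j},\qquad \Big|\partial f(x)-\sum_Qc_Q\bar f_Q\Big|\le C\ell^{m-j}\quad(f\in\mathcal F)$$

*The error is zero for $f\in\mathcal P$.*

*Proof:* Let $Q^*$ be a cube that contains $x$ and consists of $\kappa^d$ cells. By scaling and equivalence of norms, the derivatives of order $j$ of $P\in\mathcal P$ are bounded on $Q^*$ by $C(\kappa\ell)^{-j}\sup_{Q^*}|P|$. Fix $\kappa$ so large that $P$ oscillates by at most $\frac12\sup_{Q^*}|P|$ on each cell. Then $\sup_{Q^*}|P|\le2\max_Q|\bar P_Q|$, and so

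$$|\partial P(x)|\le C\ell^{-j}\max_Q|\bar P_Q|$$

The Hahn–Banach theorem gives coefficients of the required size that are exact on $\mathcal P$. Taylor's formula at $x$ gives the error bound. Take $K=\kappa\sqrt d+1$. $\square$

Put $r_0=2K$, and assume from now on that $r\ge r_0$. With $x=0$ and $\ell=2$, the lemma gives a linear estimator $T_0=\sum c_Q\bar y_Q$ that uses only data in $B_{r_0}$ and satisfies

$$\sup_{f\in\mathcal F}E_f(T_0-\theta)^4\le C \tag{5}$$

In particular, $V\le V(r_0)\le C$.

### 3.2 The value of slightly better data

The next inequality is the main tool. Its constant does not depend on the prior. The proof adapts the frequency function method for the heat equation [12]. For related derivative formulas for the minimum MSE, see [13].

**Lemma 3.2** *Let $(\theta,\xi,U)$ be random, where $(\theta,\xi)$ takes finitely many values, $\theta$ is real, and $\xi$ is a vector of dimension at most $D$. Assume that $E(\theta-T_0)^4\le1$ for some function $T_0$ of $U$. Let $W$ be an independent standard normal vector, and put*

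$$M(t)=E\,\mathrm{Var}(\theta\mid U,\ \xi+\sqrt t\,W),\qquad M(\infty)=E\,\mathrm{Var}(\theta\mid U)$$

*There is an absolute constant $c_0\in(0,1/4]$ such that, for $n\ge1$, $0<\vartheta\le1$ and $\eta=c_0\vartheta/(n(n+D))$,*

$$M(1)-M(1-\eta)\le\vartheta\,\big(M(\infty)-M(1)+e^{-n}\big) \tag{6}$$

*Proof:* Let $1/2\le t\le1$ and $Y_t=\xi+\sqrt t\,W$. Given $U$, let $p(t,y)$ be the density of $Y_t$, and put

$$u(t,y)=E[\theta\mid U,Y_t=y]-E[\theta\mid U]$$

The density is a finite Gaussian mixture. The function $u$ and its $y$-derivatives are bounded, and $\nabla\log p$ grows at most linearly, uniformly in $U$ and $t$. This justifies the differentiations and integrations by parts below. Inside expectations, functions are evaluated at $Y_t$.

Both $p$ and $up$ solve the heat equation $\partial_t=\frac12\Delta$. Hence $\partial_tu=\mathcal Gu$, where $\mathcal G=\frac12\Delta+\nabla\log p\cdot\nabla$. For the functions $\phi$ used below,

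$$\frac{d}{dt}E\phi=E(\partial_t\phi-\mathcal G\phi)$$

Define

$$H=Eu^2+e^{-n}=M(\infty)-M(t)+e^{-n},\qquad I=E|\nabla u|^2$$

and $\Xi=E[\nabla u^T(D^2\log p)\nabla u]$. Taking $\phi=u^2$ and $\phi=|\nabla u|^2$ gives

$$H'=-I,\qquad I'=-E|D^2u|_F^2+2\Xi$$

where $|\cdot|_F$ is the Frobenius norm. For $\mathcal L=\Delta+\nabla\log p\cdot\nabla$, integration by parts gives

$$I=-E[u\,\mathcal Lu],\qquad E(\mathcal Lu)^2=E|D^2u|_F^2-\Xi$$

The first identity implies $E(\mathcal Lu)^2\ge I^2/H$. Consequently,

$$I'\le-I^2/H+\Xi \tag{7}$$

To bound $\Xi$, put $S=E[|W|^2\mid U,Y_t]$ and $v=\mathrm{Var}(\theta\mid U,Y_t)$. Differentiating Bayes' formula yields

$$D^2\log p=t^{-2}\mathrm{Cov}(\xi\mid U,Y_t)-t^{-1}\mathrm{Id},\qquad \nabla u=t^{-1}\mathrm{Cov}(\theta,\xi\mid U,Y_t)$$

Since $\mathrm{Cov}(\xi\mid U,Y_t)\preceq tS\,\mathrm{Id}$, we get $D^2\log p\preceq2S\,\mathrm{Id}$ and $|\nabla u|^2\le2Sv$. Jensen's inequality gives $Ev^2\le1$ and $Ee^{S/4}\le2^{D/2}$. Let $S_0=16(n+D)$. On the event $S>S_0$ we have $S^4\le Ce^{S/4-S_0/8}$. The Cauchy–Schwarz inequality now gives

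$$\Xi\le2S_0I+4E[S^2v;\,S>S_0]\le2S_0I+Ce^{-n} \tag{8}$$

with an absolute constant $C$.

Consider the frequency $\omega=I/H=-(\log H)'$, which is nonnegative. By (7) and (8),

$$\omega'\le2S_0\,\omega+C$$

Also $e^{-n}\le H\le1+e^{-n}$, so $\int_{1/2}^1\omega\,dt\le2n$. For each $t\in[3/4,1]$, there is therefore a point $t'\in[t-1/S_0,t]$ with $\omega(t')\le2nS_0$. Gronwall's inequality on $[t',t]$ gives $\omega(t)\le C_1n(n+D)$, with $C_1$ absolute.

Choose $c_0=\min\{1/4,1/(2C_1)\}$. Then

$$H(1-\eta)\le e^{\vartheta/2}H(1)\le(1+\vartheta)H(1)$$

which is (6). $\square$

### 3.3 Replacing the distant data

We say that radii $\rho\le\rho'$ *leave slack* $\gamma\in(0,1]$ if, for every $f\in\mathcal F$, there is an $F\in\mathcal F$ with

$$F=f\ \text{ on } B_\rho,\qquad \|D^mF\|\le1-\gamma\ \text{ a.e. outside } B_{\rho'}$$

Fix $\ell\ge2$, $\Lambda\ge1$, $\gamma\in(0,1]$, $D\ge1$, an integer $J\ge1$, and a width

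$$\tau\ge C_*\Lambda\ell/\gamma \tag{9}$$

The constant $C_*=C_*(m,d)\ge1$ is chosen in the proof below. An annulus $B_b\setminus B_a$, with $r_0\le a<b\le r$, is *admissible* if it contains at most $D$ cells and there are radii $\rho_0,\dots,\rho_J$ such that:

- $a+K\ell\le\rho_0$ and $\rho_J\le b-K\ell$;
- $\rho_{i-1}+\tau\le\rho_i$ for $1\le i\le J$;
- the radii $\rho_{i-1}+\tau$ and $\rho_i$ leave slack $\gamma$ for $1\le i<J$.

**Proposition 3.3** *Suppose that there are $\nu$ disjoint admissible annuli. Then, for all $n\ge1$ and $0<\vartheta\le1/2$,*

$$V(r)-V\le C(\vartheta^\nu+\delta),\qquad \delta=\Lambda^{-J}+e^{-n}+\sqrt D\exp\Big(-\frac{c\,\vartheta\,\ell^{2m+d}}{n(n+D)}\Big) \tag{10}$$

*Proof:* Fix a finitely supported prior $\pi$. Let $V_\pi(t)$ be its Bayes risk for the data in $B_t$, and put $G(t)=(V_\pi(t)-V)_+$. We show that each admissible annulus satisfies

$$G(b)\le\vartheta\,G(a)+C\delta \tag{11}$$

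The function $G$ is nonincreasing, and $G(r_0)\le C$ by (5). Iterating (11) therefore gives $G(r)\le C(\vartheta^\nu+\delta)$. Lemma 2.1(i), applied to the data in $B_r$, then proves (10).

*Step 1: A pilot function.* For the cells $Q$ in the annulus, put $\xi_Q(f)=\mu(Q)^{1/2}\bar f_Q$. With $\eta$ as in Lemma 3.2, introduce a fictitious observation

$$Z=\xi(f)+\eta^{-1/2}W'$$

where $W'$ is standard normal and independent of everything else. Let $\Theta=\ell^m(\ell/4)^{d/2}$. Let $\mathcal E$ be the event that $|Z_Q-\xi_Q(f)|\le\Theta$ for all $Q$. Then

$$P(\mathcal E^c)\le\varepsilon:=2D\exp(-\eta\Theta^2/2)$$

Let $\tilde f$ be the first function in the support of $\pi$ with $|Z_Q-\xi_Q(\tilde f)|\le\Theta$ for all $Q$. If there is none, let $\tilde f=0$. Thus $\tilde f$ depends only on $Z$.

On $\mathcal E$, (4) shows that the cell averages of $f-\tilde f$ are at most $2\ell^m$ in absolute value. Lemma 3.1, applied to $(f-\tilde f)/2\in\mathcal F$, gives

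$$\|D^j(f-\tilde f)(x)\|\le C\ell^{m-j},\qquad \rho_0\le|x|\le\rho_J,\quad 0\le j<m \tag{12}$$

*Step 2: Joining $f$ to a known function.* For $1\le i<J$, choose $F_i\in\mathcal F$ that equals $\tilde f$ on $B_{\rho_{i-1}+\tau}$ and satisfies $\|D^mF_i\|\le1-\gamma$ outside $B_{\rho_i}$. Put $F_J=\tilde f$.

Choose smooth functions $0\le\chi_i\le1$ that vanish on $B_{\rho_{i-1}}$, equal one outside $B_{\rho_{i-1}+\tau}$, and satisfy $\|D^j\chi_i\|\le C\tau^{-j}$ for $j\le m$. Define

$$f_0=0,\qquad f_i=(1-\chi_i)f+\chi_iF_i\quad(1\le i\le J)$$

Where $\chi_i$ varies, we have $F_i=\tilde f$. On $\mathcal E$, Leibniz' rule and (12) give there

$$\|D^mf_i\|\le(1-\chi_i)+\chi_i+C\sum_{j=1}^m(\ell/\tau)^j\le1+\gamma/\Lambda$$

if $C_*$ in (9) is large enough. Everywhere else, $\|D^mf_i\|\le1$.

Each $f_i$ may thus leave the class slightly. We pay for its excess with the slack of $f_{i-1}$. Put

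$$w_i=\frac{\Lambda^i}{\sum_{j=0}^J\Lambda^j},\qquad g=\sum_{i=0}^Jw_if_i$$

On the shell $\rho_{i-1}<|x|<\rho_i$, only $f_i$ can exceed the bound one, and $\|D^mf_{i-1}\|\le1-\gamma$. Hence, almost everywhere on that shell,

$$\|D^mg\|\le1-\gamma w_{i-1}+\gamma w_i/\Lambda=1$$

Outside the shells no term exceeds the bound. Therefore $g\in\mathcal F$ on $\mathcal E$.

*Step 3: Imitating the full data set.* We can write $g=\chi f+q$, where

$$\chi=\sum_{i=1}^Jw_i(1-\chi_i),\qquad q=\sum_{i=1}^Jw_i\chi_iF_i$$

The function $\chi$ is deterministic, takes values in $[0,1]$, and vanishes outside $B_b$. The function $q$ depends only on $Z$. Moreover, $g(0)=(1-w_0)\theta$.

With new independent variables $e_k'\sim N(0,\sigma_k^2)$, form

$$y_k'=\chi(x_k)y_k+q(x_k)+\sqrt{1-\chi(x_k)^2}\;e_k',\qquad k=1,\dots,N$$

This uses only $Z$ and the data in $B_b$. Given $(f,Z)$, the vector $y'$ has exactly the law of the full data set (1) for the function $g$.

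Let $T$ be minimax for the full design, and put $T'=T(y')/(1-w_0)$. Since $w_0\le\min\{1/2,\Lambda^{-J}\}$ and $V\le C$,

$$E[(T'-\theta)^2;\mathcal E]\le\frac{V}{(1-w_0)^2}\le V+C\Lambda^{-J}$$

To control the error outside $\mathcal E$, let $T''$ be the projection of $T'$ onto $[T_0-\varepsilon^{-1/4},T_0+\varepsilon^{-1/4}]$. If $\theta$ lies in this interval, then $|T''-\theta|\le\min\{|T'-\theta|,2\varepsilon^{-1/4}\}$. Otherwise $|T''-\theta|\le2|T_0-\theta|$. Using (5), we obtain

$$E(T''-\theta)^2\le V+C\Lambda^{-J}+C\sqrt\varepsilon\le V+C\delta \tag{13}$$

*Step 4: Removing the fictitious observation.* Let $U$ consist of the residuals $y_k-\bar y_Q$ in the cells of the annulus, together with all other observations in $B_b$. The data in $B_b$ are equivalent to $U$ together with

$$\big(\mu(Q)^{1/2}\bar y_Q\big)_Q=\xi(f)+W$$

Here $W$ is standard normal and independent of $(f,U)$.

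In the notation of Lemma 3.2, $M(1)=V_\pi(b)$. Since $U$ contains the data in $B_a$, we have $M(\infty)\le V_\pi(a)$, and $T_0$ is a function of $U$. Adding $Z$ reduces the noise variance for $\xi$ to $1/(1+\eta)\ge1-\eta$. Randomization cannot improve on a Bayes risk, so (13) gives $M(1-\eta)\le V+C\delta$.

By (5), Lemma 3.2 applies to $\theta$ divided by a constant. It yields

$$V_\pi(b)\le V+C\delta+\vartheta\big(V_\pi(a)-V_\pi(b)\big)$$

If $V_\pi(b)>V$, this implies (11). Otherwise $G(b)=0$, and (11) is trivial. $\square$

## 4 Locality Properties of the Minimax Risk

We first show that, for a scalar regressor, distant observations are almost worthless to any estimator.

**Theorem 4.1** *Consider the Gaussian model (1) with $d=1$ and any $m\ge1$. There are constants $r_0,c,C$, depending only on $m$, such that the following holds. If $r\ge r_0h$ and the design is $h$-dense in $B_r$, then*

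$$0\le V(r)-V\le C\,L^2h^{2m}\exp\Big(-c\,(r/h)^{\frac{2m+1}{4m+5}}\Big) \tag{14}$$

*No assumption is made on the observations outside $B_r$.*

*Proof:* Take $L=h=1$. A function can be continued beyond $\pm\rho$ by its Taylor polynomials of degree $m-1$ at those two points. Hence any radii $\rho\le\rho'$ leave slack $\gamma=1$.

For an integer $n\ge1$, choose

$$J=\nu=n,\qquad \Lambda=e,\qquad \vartheta=1/e,\qquad \ell=C_2\,n^{3/(2m+1)},\qquad \tau=eC_*\ell$$

where $C_2\ge2$. An annulus of width $2K\ell+n\tau$ in $B_r\setminus B_{r_0}$ is then admissible with $D=Cn$, where $C$ does not depend on $C_2$. The last term of $\delta$ in (10) is at most $C\sqrt n\exp(-cC_2^{2m+1}n)$. For a large enough $C_2$, we get $\vartheta^\nu+\delta\le Ce^{-n}$.

There is room for $n$ such annuli as soon as

$$r\ge C\,n^{2+3/(2m+1)}=C\,n^{(4m+5)/(2m+1)}$$

Take the largest such $n$ and apply Proposition 3.3. If there is no such $n$, then $r$ is bounded and (14) follows from (5). $\square$

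**Remark.** The proof is not constructive. It shows that the minimax estimator for the data in $B_r$ is nearly minimax for all the data, without identifying either estimator.

Next we show that the loss is not zero. Call a design $X$ *unisolvent* if no nonzero element of $\mathcal P$ vanishes at all its points. For such a design, let $\hat\theta_X$ be the value at the origin of the least-squares fit from $\mathcal P$, with weights $\sigma_k^{-2}$. Let $v_X$ be the variance of $\hat\theta_X$. Let $V_X$ be the minimax risk for the data $X$, which is finite and positive.

**Theorem 4.2** *Consider the Gaussian model (1) with any $m$ and $d$. Let $X\subset X'$ be finite designs with $X$ unisolvent. Put*

$$s^2=v_X-v_{X'},\qquad \beta=\sup_{f\in\mathcal F}|E_f(\hat\theta_{X'}-\hat\theta_X)|<\infty$$

*If $\hat\theta_{X'}$ gives nonzero weight to some observation outside $X$, then $s^2>0$ and*

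$$V_{X'}\le V_X\left(1-\exp\Big(-\frac{4V_X+2\beta\sqrt{V_X}}{s^2}\Big)\right) \tag{15}$$

*Proof:* The weights of $\hat\theta_X$ have the form $P_X(x_k)/\sigma_k^2$, where $P_X\in\mathcal P$ and $P_X(0)=v_X$. The same holds for $X'$. Both estimates are exact on $\mathcal P$. This gives $\beta<\infty$ and $\mathrm{Cov}(\hat\theta_X,\hat\theta_{X'})=P_{X'}(0)=v_{X'}$.

The contrast $S=\hat\theta_{X'}-\hat\theta_X$ therefore has variance $s^2$, which is positive by assumption. For observations in $X$,

$$\mathrm{Cov}(y_k,S)=P(x_k),\qquad P=P_{X'}-P_X\in\mathcal P,\qquad P(0)=-s^2$$

Let $T$ be the estimator of Lemma 2.1(ii) for $X$. We improve it to

$$T'=T+\epsilon\sinh(\lambda S)$$

where

$$\lambda=2\sqrt{V_X}/s^2,\qquad a=\lambda^2s^2,\qquad \epsilon=\sqrt{V_X}\,e^{-3a/2-\lambda\beta}$$

Fix $f$, and write $b=E_fS$ and $\zeta=\theta-T$. Weighting the Gaussian law by $e^{\pm\lambda S}$ shifts the observations in $X$ by $\pm\lambda P(x_k)$. By equivariance, this shifts $\zeta$ by $\pm\lambda s^2$. Hence

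$$E_f[\zeta e^{\pm\lambda S}]=e^{\pm\lambda b+a/2}\,(E_f\zeta\pm\lambda s^2)$$

Since $|E_f\zeta|\le\sqrt{V_X}$ and $\lambda s^2=2\sqrt{V_X}$, it follows that

$$E_f[\zeta\sinh\lambda S]\ge e^{a/2}\sqrt{V_X}\cosh\lambda b$$

We also have $E_f\sinh^2\lambda S\le\frac12e^{2a}\cosh2\lambda b\le e^{2a}\cosh^2\lambda b$. Using $1\le\cosh\lambda b\le e^{\lambda\beta}$, we obtain

$$\begin{aligned}E_f(T'-\theta)^2&\le V_X-2\epsilon e^{a/2}\sqrt{V_X}\cosh\lambda b+\epsilon^2e^{2a}\cosh^2\lambda b\\&\le V_X-\epsilon e^{a/2}\sqrt{V_X}\\&=V_X\big(1-e^{-a-\lambda\beta}\big)\end{aligned}$$

This holds for every $f\in\mathcal F$ and proves (15). $\square$

**Remark.** For $m=1$, all least-squares weights are positive. For $m=2$, they can vanish only on one hyperplane. Improving an estimator by a nonlinear correction is in the spirit of [7], but here the estimator being improved is itself nonlinear and unknown.

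For regular designs, (15) gives a lower bound in terms of $r/h$.

**Corollary 4.3** *Let $A\ge1$. There are constants $K',c,C$, depending only on $m$, $d$ and $A$, with the following property. Suppose that $r\ge r_0h$, that the design is $h$-dense in $B_{K'r}$, and that*

$$\mu(B_t)\le A\,(t/h)^d(Lh^m)^{-2},\qquad h\le t\le K'r \tag{16}$$

*Then $V\ge cL^2h^{2m}$ and*

$$\frac{V(r)}{V}-1\ge\exp\big(-C(r/h)^{m+d}\big) \tag{17}$$

*Proof:* Take $L=h=1$. Fix $\varphi\in\mathcal F$ supported in $B_1$ with $\varphi(0)>0$. Since $\int\varphi^2d\mu\le CA$, the uniform prior on $\pm\varphi$ has Bayes risk at least $c$. Hence $V\ge c$.

For $r_0\le t\le K'r$, apply Lemma 3.1 with $x=0$ and $\ell=t/K$. It shows that the data in $B_t$ are unisolvent. By (4) and the Gauss–Markov theorem, their least-squares variance satisfies $v(t)\le C_3t^{-d}$, with $C_3=C_3(m,d)$. The weights sum to one, so also $v(t)\ge1/\mu(B_t)\ge1/(At^d)$. By Taylor's formula and the Cauchy–Schwarz inequality, the bias is at most

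$$\sqrt{v(t)\mu(B_t)}\;t^m\le Ct^m$$

Choose $K'\ge1$ with $(K')^d\ge2AC_3$. Let $X$ and $X'$ be the data in $B_r$ and $B_{K'r}$. Then $s^2\ge1/(2Ar^d)$. In particular, $\hat\theta_{X'}$ uses an observation outside $X$. Moreover $\beta\le Cr^m$ and $V_X\le C$. Since $V\le V_{X'}$, (15) gives (17). $\square$

## 5 An Example

Take $d=1$, $m=2$ and $\sigma_k=\sigma$, with the equidistant design considered in [2]:

$$x_k=\frac{k-1}{N-1}-\frac12,\qquad h=\Big(\frac{\sigma^2}{L^2N}\Big)^{1/5}$$

Assume that $2/N\le h\le1/2$. Each open interval of radius $h$ in $[-1/2,1/2]$ contains at least $2h(N-1)-1\ge Nh$ points, so (3) holds. An interval of radius $t\ge h$ contains at most $3Nt$ points, so (16) holds with $A=3$.

The global least-squares line gives weight $1/N$ to every observation. By Theorem 4.2, deleting any one of them strictly increases the minimax risk.

Theorem 4.1 and Corollary 4.3 give, with absolute constants,

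$$\exp\big(-C(r/h)^3\big)\le\frac{V(r)}{V}-1\le C\exp\big(-c(r/h)^{5/13}\big),\qquad r_0h\le r\le\frac1{2K'}$$

Let $r(\epsilon)$ be the smallest radius with $V(r)\le(1+\epsilon)V$. It follows that

$$c\,h\log^{1/3}(1/\epsilon)\le r(\epsilon)\le C\,h\log^{13/5}(1/\epsilon) \tag{18}$$

whenever $\epsilon$ is below an absolute constant and the right-hand side is at most $1/2$. For instance, fix $L$, $\sigma$ and $p>0$. A radius of order $h\log^{13/5}N$ then attains the exact finite-sample minimax risk up to a factor $1+N^{-p}$, for all large $N$. Table 1 compares the criteria.

Table 1: Radius needed for the equidistant design.

| Criterion | Relative loss | Radius |
|---|---|---|
| QP bound, linear estimators [2] | $0$ | asymptotically $15^{1/5}h$ |
| Minimax risk, all estimators | $\epsilon$ | between the bounds in (18) |
| Minimax risk, all estimators | $0$ | the whole design |

## 6 Extensions

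### 6.1 Several regressors

Theorem 4.2 and Corollary 4.3 already hold in every dimension. The upper bound depends on how quickly a function can be continued to one that has slack.

**Theorem 6.1** *Consider the Gaussian model (1) in any dimension $d$. If $r\ge r_0h$ and the design is $h$-dense in $B_r$, then $V(r)-V\le CL^2h^{2m}\psi(r/h)$, where*

$$\psi(t)=\begin{cases}\exp(-c\,t^{1/8}),&m=1\\ \exp\big(-c(\log t)^{3/2}\big),&m=2\\ t^{-1/2},&m\ge3\end{cases}$$

*The constants $r_0,c,C$ depend only on $m$ and $d$.*

*Proof:* Take $L=h=1$. By (5), we may assume that $r$ is large. In each case we apply Proposition 3.3.

*The case $m=1$.* Composing $f$ with the projection onto $B_\rho$ shows that $\rho<\rho'$ leave slack $1-\rho/\rho'$. For a large integer $n$, take $J=\nu=n$, $\Lambda=e$, $\vartheta=1/e$, and

$$\ell=n^4,\qquad \gamma=\frac1{4n^2},\qquad \tau=4eC_*n^6,\qquad r_n=4n^2\tau$$

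Then (9) holds. Use consecutive annuli of width $2K\ell+2n\tau$, starting at $r_0$, with $\rho_i=\rho_{i-1}+2\tau$. For large $n$, the first $n$ of them lie in $B_{r_n}$. The slack is $\tau/\rho_i\ge\gamma$, and we may take $D=(2r_n/\ell)^d=Cn^{4d}$.

The last term of $\delta$ is at most $Cn^{2d}e^{-cn^7}$. Hence $V(r)-V\le Ce^{-n}$ whenever $r\ge r_n=Cn^8$.

*The case $m=2$.* We use the extension theorem of Wells [14] and Le Gruyer [15]. Values $f_x$ and gradients $p_x$, prescribed on any subset of $\mathbf R^d$, extend to a function with $1$-Lipschitz gradient if and only if every pair $x,y$ in that subset satisfies

$$\Big|f_y-f_x-\tfrac12(p_x+p_y)\cdot(y-x)\Big|\le\tfrac14\big(|y-x|^2-|p_y-p_x|^2\big) \tag{19}$$

Given $f\in\mathcal F$, subtract its affine Taylor polynomial at the origin. Then $|f|\le\rho^2/2$ and $|\nabla f|\le\rho$ on $B_\rho$. Keep these data on $B_\rho$, and prescribe zero values and gradients on $\{|y|\ge4\rho\}$. A pair with one point in each set has distance $z\ge3\rho$. It satisfies (19), because

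$$\frac{\rho^2}2+\frac{\rho z}2\le\frac{z^2-\rho^2}4\qquad(z\ge3\rho)$$

Extending and adding back the affine part shows that $\rho$ and $4\rho$ leave slack $\gamma=1$.

Now choose

$$\ell=r^{1/2},\qquad \vartheta=r^{-1/2},\qquad n=\log^2r,\qquad D=2^dr^{d/2} \tag{20}$$

For any $m$, these choices make the last term of $\delta$ at most $\sqrt D\exp(-cr^{m-1/2}/\log^2r)$.

Take $\Lambda=r^{1/8}$, $\tau=C_*r^{5/8}$ and $J=\nu=\lfloor\sqrt{\log r}/5\rfloor$. If $a\ge r^{3/4}$ and $b=8^{J+1}a\le r$, the annulus is admissible with $\rho_i=2\cdot8^ia$. Since $8^{\nu(J+1)}\le r^{1/4}$, there are $\nu$ disjoint annuli of this kind. Finally,

$$\vartheta^\nu+\Lambda^{-J}\le2r^{-J/8}\le2\exp\big(-c(\log r)^{3/2}\big)$$

and the remaining terms of $\delta$ are smaller.

*The case $m\ge3$.* Use (20) with $J=\nu=1$, so that no slack is required. Take $a=r_0$, $b=r$, $\gamma=1$, $\tau=r/2$ and $\Lambda=r^{1/2}/(2C_*)$. Then $\vartheta+\delta\le Cr^{-1/2}$. $\square$

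### 6.2 A bound on the Taylor remainder only

Lemma 2.1 and Theorem 4.2 use only three properties of the class. It contains zero, it is invariant under addition of elements of $\mathcal P$, and its values at the design points are bounded modulo $\mathcal P$.

Both results therefore also hold for the larger class defined by $|f(x)-f(0)-f'(0)x|\le Lx^2/2$, for which the QP of [2] gives the exact linear minimax estimator. Under the design condition of Theorem 4.2, an observation with zero QP weight still lowers the unrestricted minimax risk of that class.

## 7 Conclusions

For Gaussian noise and squared error, the bandwidth question can be studied without restricting the estimator:

- Exactly zero weights are a feature of linear estimation. When nonlinear estimators are allowed, every observation that satisfies the condition of Theorem 4.2 has positive value.
- Local modelling is nevertheless justified to high accuracy. For a scalar regressor, or for Lipschitz functions in any dimension, a polylogarithmic enlargement of the classical bandwidth suffices on locally dense designs. On regular designs such an enlargement is necessary.
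- The upper bounds hold for finite samples and make no assumption on the discarded data.

Several questions remain. The correct exponent in (18) is not determined. For $d\ge2$ and $m\ge2$, we do not know whether a polylogarithmic enlargement suffices. Condition (3) also requires data on all sides of the point of interest, so the upper bounds do not cover boundary points.
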